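\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{lemma}{\textbf{Lemma}}[section]
\newtheorem{exm}{\textbf{Example}}
\newtheorem{rem}{\textbf{Remark}}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\done}{\hfill$\blacksquare$\vspace{8pt}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf\Large Optimal Rate of Convergence of the Empirical Spectral Distribution for Products of Rectangular Complex Gaussian Matrices}

\vspace{20pt}

{\small
\noindent{\bf Abstract.} Consider a product of $m$ independent rectangular matrices with independent standard complex Gaussian entries and dimensions $n_1,\dots,n_{m+1}$, where $n=n_1=n_{m+1}$ is the smallest. Qi and Zhao found the limiting distributions of the eigenvalues after their normalized moduli are raised to a power of order $1/\lambda$, where $\lambda=\sum_{r\le m}n/n_r$. We determine the rate of convergence under this scaling. Uniformly in $m$ and the dimensions, the expected Wasserstein distance $W_p$, $1\le p\le2$, from an explicit deterministic law has exact order $\sqrt{\ln(1+\min(\lambda,n))/n}$. When $n$ and $\lambda$ diverge, no deterministic law gives a better order, and we obtain the expected value of $W_2^2$ with its sharp constant. For square factors it is asymptotic to $\ln\min(m,n)/(4n)$. For rectangular factors the constant need not be determined by the limiting distribution: with the uniform law on a ring $\beta\le|z|\le1$ as the limit, every value between $(1-\beta^2)/4$ and $1/4$ occurs.

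\vspace{10pt}
\noindent\textbf{Keywords:} Empirical spectral distribution, Product of rectangular matrices, Wasserstein distance, Optimal matching, Determinantal point process

\vspace{10pt}
\noindent\textbf{AMS 2020 Subject Classification:} 60B20, 60G55, 49Q22
}

\section{Introduction}\label{intro}

The eigenvalues of an $n\times n$ complex Ginibre matrix are spread more evenly than independent points, and the Wasserstein distance detects the difference. For $n$ independent uniform points in a square, Ajtai, Koml\'os and Tusn\'ady~\cite{AKT} showed that the distance from the uniform law has order $\sqrt{\ln n/n}$. For the Ginibre eigenvalues, after upper bounds by Meckes and Meckes~\cite{MM} and by Chafa\"i, Hardy and Ma\"ida~\cite{CHM}, the order was found to be $n^{-1/2}$ by Prod'homme~\cite{Prod} for $W_2$ and by Jalowy~\cite{JalW} for $W_1$. The logarithm is also absent for large classes of hyperuniform point processes; see Lachi\`eze-Rey and Yogeshwaran~\cite{LY} and Butez, Dallaporta and Garc\'ia-Zelada~\cite{BDG}.

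For independent points the constant in the quadratic cost is known. Ambrosio, Stra and Trevisan~\cite{AST} computed it on the square, confirming a prediction of Caglioti {\it et al.}~\cite{CLPS}. Ambrosio, Goldman and Trevisan~\cite{AGT} proved that $\E W_2^2\sim|\Omega|\ln n/(4\pi n)$ for a H\"older density bounded away from zero on a bounded connected Lipschitz domain $\Omega$. Densities with tails, for which sparse regions matter, were studied by Ledoux~\cite{Led} and Caglioti {\it et al.}~\cite{CGPT}.

For products of rectangular complex Gaussian matrices, the joint law of the eigenvalues is due to Adhikari {\it et al.}~\cite{ARRS}. The limiting empirical spectral distribution was obtained by Zeng~\cite{Zeng} for a fixed number $m$ of factors, by Jiang and Qi~\cite{JQ} for any number of square factors, and by Qi and Zhao~\cite{QZ} for any number of rectangular factors. These theorems give no rate. Jalowy~\cite{JalP} obtained rates in a Kolmogorov-type distance for a fixed number of square factors. For growing $m$, Liu and Wang~\cite{LW} found a transition in the local statistics at $m\asymp n$, and Ma and Meng~\cite{MaM} obtained rates for the spectral radius. We know of no sharp Wasserstein rate when $m$ diverges.

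In this paper we find the optimal rate in the theorem of Qi and Zhao for all of their limits that have a density. The advantage of eigenvalues over independent points is lost gradually: for $m\to\infty$ square factors, the factor $\ln n$ in the quadratic cost is replaced by $\ln\min(m,n)$, with the same constant. Thus the rate $n^{-1/2}$ fails as soon as $m$ diverges, long before the local statistics change. Rectangular factors produce a further effect. The limit may be supported on a ring, and the vanishing fraction of eigenvalues inside the hole can then change the leading constant.

Our transport arguments adapt the linearization method of \cite{CLPS,AST}, the localization used in \cite{AGT}, and an inequality of Peyre~\cite{Pey} and Ledoux~\cite{Led}. The additional work is to identify, at each radius, the range of scales on which the scaled eigenvalues fluctuate like independent points, and to control all other scales uniformly in the dimensions.

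Section~\ref{main} contains the theorems and three examples. Section~\ref{proofs} contains the proofs.

\section{Main Results}\label{main}

Let $\mathbf X_1,\dots,\mathbf X_m$ be independent matrices with independent standard complex normal entries, where $\mathbf X_r$ has size $n_r\times n_{r+1}$ and $n=n_1=n_{m+1}=\min_rn_r$. Both $m$ and the $n_r$ may depend on $n$. Let $\bz_j=|\bz_j|e^{i\Theta_j}$, $1\le j\le n$, be the eigenvalues of $\mathbf X_1\cdots\mathbf X_m$, and put $l_r=n_r-n$. Given $\gamma_n>0$, define as in \cite{QZ}
\[
h_n(t)=\Big(\frac{t^2}{n_1\cdots n_m}\Big)^{1/\gamma_n},\qquad
\hat\mu_n=\frac1n\sum_{j=1}^n\delta_{h_n(|\bz_j|)e^{i\Theta_j}},\qquad
F_n(x)=\Big(\prod_{r=1}^m\frac{l_r+nx}{l_r+n}\Big)^{1/\gamma_n}.
\]
Let $U$ and $\Theta$ be independent and uniform on $(0,1)$ and $[0,2\pi)$, and let $\sigma_n$ be the law of $F_n(U)e^{i\Theta}$. Suppose that
\begin{equation}\label{vip}
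c_k=\lim_{n\to\infty}\frac1{\gamma_n}\sum_{r=1}^m\Big(\frac n{n_r}\Big)^k\ \text{ exists for all }k\ge1,\qquad 0<c_1<\infty.
\end{equation}
Then, by Theorems 2.1 and 2.4 of \cite{QZ}, $F_n(x)\to F(x)=\exp(-\sum_{k\ge1}c_k(1-x)^k/k)$ on $(0,1]$, and almost surely $\hat\mu_n$ converges weakly to the law $\mu$ of $F(U)e^{i\Theta}$. This law has a density on $\{F(0+)\le|z|\le1\}$.

Set
\[
\lambda_n=\sum_{r=1}^m\frac n{n_r},\qquad \Lambda_n=\min(\lambda_n,n),\qquad
\Delta_n=\sqrt{\frac{\ln(1+\Lambda_n)}n}.
\]
Our first two theorems need only the following consequence of \eqref{vip}: for some $K\ge1$,
\begin{equation}\label{K}
K^{-1}\le\lambda_n/\gamma_n\le K.
\end{equation}
The scalings of \cite{QZ} that collapse the spectrum to a circle or a point are not considered here. For measures $\nu,\nu'$ on $\mathbb C$ of equal finite mass, $W_p^p(\nu,\nu')$ is the infimum of $\int|z-z'|^p\,d\pi$ over all measures $\pi$ with marginals $\nu$ and $\nu'$.

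\begin{theorem}\label{order}
There are positive constants $c,C,\Lambda_0$, depending only on $K$, such that under \eqref{K}
\[
c\Delta_n\le\E W_1(\hat\mu_n,\sigma_n)\le\big(\E W_2^2(\hat\mu_n,\sigma_n)\big)^{1/2}\le C\Delta_n.
\]
If $\Lambda_n\ge\Lambda_0$, then $\E W_1(\hat\mu_n,\tau)\ge c\Delta_n$ for every nonrandom probability measure $\tau$.
\end{theorem}

\begin{theorem}\label{sharp}
Assume \eqref{K} with $K$ fixed, and let $\lambda_n\to\infty$ as $n\to\infty$. Then
\begin{equation}\label{Dn}
n\,\E W_2^2(\hat\mu_n,\sigma_n)\ \sim\ n\inf_\tau\E W_2^2(\hat\mu_n,\tau)\ \sim\
D_n:=\frac14\sum_{1\le j\le\Lambda_n}\frac{1-F_n(j/n)^2}{j},
\end{equation}
where the infimum is over all nonrandom probability measures on $\mathbb C$.
\end{theorem}

The next theorem gives the exact order of the distance from the limit itself.

\begin{theorem}\label{limit}
Assume \eqref{vip} and let $1\le p\le2$. With implied constants independent of $n$,
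\[
\E W_p(\hat\mu_n,\mu)\asymp\Delta_n+\|F_n-F\|_{L^p(0,1)}.
\]
\end{theorem}

\begin{rem}\rm
Assume \eqref{vip} and $\lambda_n\to\infty$. For fixed $\ep\in(0,1)$, the terms with $j>\ep n$ contribute a bounded amount to $D_n$, and the others satisfy $F_n(j/n)\le F_n(\ep)\to F(\ep)$. Hence
\[
\frac{1-F(0+)^2}4\le\liminf_{n\to\infty}\frac{D_n}{\ln\Lambda_n}\le\limsup_{n\to\infty}\frac{D_n}{\ln\Lambda_n}\le\frac14.
\]
The left side is the area of the support of $\mu$ divided by $4\pi$, which is the value suggested by \cite{AGT}. The right side counts the area of the hole as well. When the support is the disk, the constant is always $1/4$.
\end{rem}

\begin{exm}\rm
Let all factors be square and $\gamma_n=2m$. Then $\lambda_n=m$, and $\sigma_n=\mu$ is the uniform law on the unit disk. As $n\to\infty$, the rate $n^{-1/2}$ holds if and only if $m$ stays bounded. If $m\to\infty$, then
\[
\E W_2^2(\hat\mu_n,\mu)\sim\frac{\ln\min(m,n)}{4n}.
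\]
\end{exm}

\begin{exm}\label{ring}\rm
Let $\alpha>1$, $n_2=\dots=n_m=\lceil\alpha n\rceil$, $\gamma_n=2m$ and $m\to\infty$. By Example 2 of \cite{QZ}, $\mu$ is uniform on $\{\beta\le|z|\le1\}$ with $\beta^2=1-1/\alpha$. Uniformly in $j\le\Lambda_n/\ln\Lambda_n$ we have $j^{1/m}\to1$ and $j/n\to0$, so $F_n(j/n)^2=\beta^2n^{-1/m}+o(1)$. Therefore
\[
\E W_2^2(\hat\mu_n,\sigma_n)\sim\frac{1-\beta^2n^{-1/m}}4\cdot\frac{\ln\min(m,n)}n.
\]
The constant is $1/4$ if $m\ll\ln n$ and $(1-\beta^2)/4$ if $m\gg\ln n$. Every intermediate value occurs with $m\asymp\ln n$, although $\mu$ is the same in all cases.

The simulations in \cite{QZ} use $\alpha=2$. There $F_n(x)=F(x)(2x/(1+x))^{1/(2m)}$, so the distance from the limit has an additional bias: $\E W_p(\hat\mu_n,\mu)\asymp\Delta_n+1/m$ for $1\le p\le2$.
\end{exm}

\begin{exm}\rm
Let $m=n$ and $\gamma_n=2m$. Let $\lceil m/\ln n\rceil$ of the dimensions $n_1,\dots,n_m$ equal $n$, and let the others equal $\lceil\alpha n\rceil$. The limit $\mu$ is that of Example~\ref{ring}. Now $F_n(n^{t-1})^2\to\beta^2e^{t-1}$ for $0<t<1$, and hence
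\[
\E W_2^2(\hat\mu_n,\sigma_n)\sim\frac{1-\beta^2(1-e^{-1})}4\cdot\frac{\ln n}n.
\]
So the hole can contribute for long products too, and $F_n(j/n)$ cannot be replaced by $F_n(1/n)$ in \eqref{Dn}.
\end{exm}

\section{Proofs}\label{proofs}

We assume \eqref{K} throughout and write $\lambda,\gamma,\Lambda,\Delta$ without the index $n$. Positive constants $c,C$ depend only on $K$, while $c_\ep,C_\ep$ may also depend on a parameter $\ep\in(0,1/2]$. The notation $o(\cdot)$ refers to $\Lambda\to\infty$ with $K$ and $\ep$ fixed, uniformly in everything else.

For $0<x\le n$ put
\[
v(x)=\sum_{r=1}^m\frac1{l_r+x},\quad \rho(x)=\frac\gamma{v(x)},\quad R(x)=F_n(x/n),\quad S(x)=\ln R(x),\quad A(x)=\frac{R(x)^2}{\rho(x)}.
\]
The variable $x$ plays the role of the rank of an eigenvalue by modulus. We have $S'=1/\rho$ and $A=RR'$. Since $l_1=0$, the function $S$ maps $(0,n]$ onto $(-\infty,0]$. Also $v$ decreases, while $xv(x)$ is nondecreasing with values in $[1,\lambda]$. Consequently
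\begin{gather}
x/K\le\rho(x)\le\min(\gamma x,Kn),\qquad\gamma\ge1/K,\qquad S(x)\le-\frac{n-x}{Kn},\label{basic}\\
1\le\frac{\rho(y)}{\rho(x)}\le\frac yx,\qquad1\le\frac{R(y)}{R(x)}\le\Big(\frac yx\Big)^K\qquad(x\le y).\label{ratio}
\end{gather}
In particular $v,\rho,R,A$ change by bounded factors when $x$ changes by a factor of at most $2$, and
\begin{equation}\label{area}
\int_0^nA(x)\,dx=\frac12,\qquad\sum_{j=1}^nA(j)\le C.
\end{equation}
Define also
\[
\vartheta(x)=\min\Big\{\frac x{\rho(x)},\sqrt{v(x)}\Big\}\le K,\qquad
N(x)=\rho(x)\vartheta(x)^2=\min\Big\{\frac{x^2}{\rho(x)},\gamma\Big\}.
\]
The function $N$ is nondecreasing, is at most $K\min(x,\lambda)$, and equals $\gamma$ for $x>\gamma^2$. By \eqref{ratio}, $S(y)-S(x)\ge(x/\rho(x))\ln(y/x)$ for $y\ge x$, and $S(x)-S(y)\ge(x-y)/\rho(x)$ for $y\le x$. Thus
\begin{equation}\label{slow}
|S(y)-S(x)|\le t\,\vartheta(x),\quad t\le1/2\qquad\Longrightarrow\qquad|y/x-1|\le2t.
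\end{equation}

Near rank $x$, the leading transport cost will come from the angular frequencies between $1/\vartheta(x)$ and $\sqrt{\rho(x)}$. Their total contribution will be
\[
\cA=\frac12\int_0^nA(x)\ln^+N(x)\,dx.
\]

\begin{lemma}\label{det}
Let $E(x)=\one\{1\le x\le\gamma^2\}\ln^+(\rho(x)/x)$. Then $\int_0^nAE\,dx=o(\ln\Lambda)$ and $\cA=D_n+o(\ln\Lambda)$. For large $\Lambda$ we have $c\ln\Lambda\le D_n\le C\ln\Lambda$.
\end{lemma}

\noindent{\it Proof.} By $\ln^+y\le2\sqrt y$, the Cauchy--Schwarz inequality and $A\rho\le1$,
\[
\int_0^n AE\,dx\le2\Big(\int_0^n A\,dx\Big)^{1/2}\Big(\int_1^n\one\{x\le\gamma^2\}\frac{dx}x\Big)^{1/2}\le C\sqrt{\ln(1+\Lambda)}.
\]
The definition of $N$ gives $|\ln^+N(x)-\ln^+\min(x,\lambda)|\le\ln K+E(x)$. By Fubini's theorem,
\[
\frac12\int_1^nRR'\ln\min(x,\lambda)\,dx=\frac14\int_1^\Lambda\frac{1-R(y)^2}y\,dy=D_n+O(1).
\]
The last assertion follows from $R(n/2)\le e^{-1/(2K)}$. \done

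We now describe the point process. By Theorem 2 of \cite{ARRS}, the eigenvalues have density proportional to $\prod_{j<k}|z_j-z_k|^2\prod_jw(|z_j|^2)$, where $w>0$ and
\[
\int_0^\infty y^{t-1}w(y)\,dy=e^{L(t)},\qquad L(t)=\sum_{r=1}^m\ln\Gamma(l_r+t),\qquad t>0.
\]
The standard bounds on the first two derivatives of $\ln\Gamma$ give, for $t\ge1$ and with $v$ defined by the same formula beyond $n$,
\begin{equation}\label{L}
-v(t)\le L'(t)-\sum_r\ln(l_r+t)\le0,\qquad v(t)\le L''(t)\le2v(t).
\end{equation}
Let $T_1,\dots,T_n$ be independent, with densities $y^{j-1}w(y)e^{-L(j)}$. Put $H(y)=\sum_j\PP(T_j\le y)$ and $Y_j=H(T_j)$, and let $q_j$ be the density of $Y_j$. Then $\sum_jq_j=1$ on $(0,n)$. Define
\[
\xi=\sum_{j=1}^n\delta_{(\Theta_j,\,H(|\bz_j|^2))},\qquad\omega=\frac{d\theta\,dx}{2\pi},\qquad\bar\xi=\xi-\omega.
\]
The process $\xi$ is determinantal with mean $\omega$. Its kernel is the projection onto the span $\mathcal H$ of the orthonormal functions $\varphi_j=e^{ij\theta}\sqrt{q_j(x)}\in L^2(\omega)$, $1\le j\le n$. We identify $(\theta,x)$ with $R(x)e^{i\theta}\in\mathbb C$, so that $\omega=n\sigma_n$. Distances and gradients refer to the Euclidean metric of $\mathbb C$ unless stated otherwise.

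Write $\nu(f)=\int f\,d\nu$ and $\|f\|_2^2=\omega(|f|^2)$. For bounded complex $f$, the variance formula for a projection kernel reads
\begin{equation}\label{var}
\E|\bar\xi(f)|^2=\|f\|_2^2-\sum_{j,k}|\langle f\varphi_j,\varphi_k\rangle|^2=\sum_j\operatorname{dist}(f\varphi_j,\mathcal H)^2\le\|f\|_2^2.
\end{equation}
The inequality extends to functions with values in a Hilbert space by expansion in a basis. For real $f$, the bound $\ln\det\le\operatorname{tr}-n$ for positive definite matrices gives
\[
\ln\E e^{\xi(f)}=\ln\det\big(\langle e^f\varphi_j,\varphi_k\rangle\big)\le\omega(e^f-1).
\]
Hence Bernstein's inequality and its moment version hold as for a Poisson process:
\begin{equation}\label{bern}
\PP(|\bar\xi(f)|>t)\le2\exp\Big(-\frac{t^2}{2\|f\|_2^2+2t\|f\|_\infty}\Big),\qquad
(\E|\bar\xi(f)|^4)^{1/2}\le C(\|f\|_2^2+\|f\|_\infty^2).
\end{equation}
Finally, let $b_{jk}=\int\sqrt{q_jq_k}\,dx=\exp\{L(\frac{j+k}2)-\frac12L(j)-\frac12L(k)\}$. By \eqref{L},
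\begin{equation}\label{overlap}
e^{-(k-j)^2v(j)/4}\le b_{jk}\le e^{-(k-j)^2v(k)/8},\qquad j\le k.
\end{equation}

\begin{lemma}\label{radial}
{\rm(a)} $\E W_2^2(n\hat\mu_n,\xi)\le C$.

\noindent{\rm(b)} For $1\le j\le n$,
\[
(\E|Y_j-j|^4)^{1/4}\le\sum_kb_{jk}^{1/2}\le C(1+v(j)^{-1/2}),\qquad\PP(Y_j\notin[j/2,2j])\le Cj^{-2}.
\]
\end{lemma}

\noindent{\it Proof.} (a) Put $\hat T_j=h_n(\sqrt{T_j})$. Moving each point along its ray has expected cost $\sum_j\E|\hat T_j-R(H(T_j))|^2$. This is the cost of the monotone, hence optimal, coupling of the two mean radial measures. It is therefore at most
\[
\sum_j\int_{j-1}^j\E|\hat T_j-R(x)|^2\,dx\le2\sum_j\E|\hat T_j-R(j)|^2+2.
\]
For $k=1,2$, \eqref{L} shows that
\[
\ln\E(\hat T_j/R(j))^k=L(j+k/\gamma)-L(j)-\frac k\gamma\sum_r\ln(l_r+j)
\]
lies between $-k/\rho(j)$ and $k^2/(\gamma\rho(j))$. Since $1/\rho(j)$ and $1/\gamma$ are at most $K$, we get $\E|\hat T_j-R(j)|^2\le CA(j)$. Now use \eqref{area}.

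(b) For $j<k$ we have $\PP(T_k\le T_j)\le\E(T_j/T_k)^{(k-j)/2}=b_{jk}^2$. Moreover,
\[
|Y_j-j|\le1+\sum_{k>j}\PP(T_k\le T_j\mid T_j)+\sum_{k<j}\PP(T_k>T_j\mid T_j).
\]
Minkowski's inequality gives the first bound. The second follows from \eqref{overlap}, because $v(\max(j,k))\ge v(j)/2$ for $k\le2j$, and $(k-j)^2v(k)\ge(k-j)/2$ for $k>2j$. The last follows from $v(j)\ge1/j$ and Markov's inequality. \done

The next lemma shows that fluctuations are suppressed at angular scales above $\sqrt v$, and have almost Poisson variance below that scale.

\begin{lemma}\label{fluct}
{\rm(a)} Let $\ell\ne0$ be an integer, and let $g$ be a bounded measurable function from $(0,n]$ to a separable Hilbert space. Then
\[
\E\|\bar\xi(e^{i\ell\theta}g)\|^2\le2\sum_j\E\|g(Y_j)-g(j)\|^2+4\ell^2\sum_jv(j)\|g(j)\|^2.
\]
{\rm(b)} Let $I\subset(0,a]\subset(0,n]$ be an interval of length $|I|\ge1$. Suppose $|f|\le1$, and $f$ vanishes unless $x\in I$ and $\theta$ lies in a given arc of length $\delta$. Then
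\[
\E|\bar\xi(f)|^2\ge\|f\|_2^2-C\delta^2|I|(1+v(a)^{-1/2}).
\]
\end{lemma}

\noindent{\it Proof.} (a) By expansion in a basis and conjugation, it suffices to treat $f=e^{-i\ell\theta}g$ with $g$ scalar and $\ell>0$. We have
\[
\operatorname{dist}(f\varphi_j,\mathcal H)\le\|(g-g(j))\varphi_j\|_2+|g(j)|\operatorname{dist}(e^{-i\ell\theta}\varphi_j,\mathcal H).
\]
If $j\ge2\ell$, the square of the last distance is $1-b_{j-\ell,j}^2\le\ell^2v(j-\ell)/2\le\ell^2v(j)$. If $j<2\ell$, it is at most $1\le2\ell^2v(j)$. Apply \eqref{var}.

(b) We have $|\langle f\varphi_j,\varphi_k\rangle|^2\le\delta^2(\int_I\sqrt{q_jq_k})^2\le\delta^2b_{jk}\int_I(q_j+q_k)/2$. By Lemma~\ref{radial}(b), the sum over $j,k$ is at most
\[
C\delta^2\sum_j(1+v(j)^{-1/2})\PP(Y_j\in I).
\]
For $j\le2a$ use $v(j)\ge v(a)/2$ and $\sum_j\PP(Y_j\in I)=|I|$. For $j>2a$ the summand is at most $Cj^{-3/2}$. Apply \eqref{var} again. \done

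The following is a variant of the transport bounds in \cite{AST,Led,Pey}.

\begin{lemma}\label{BB}
Let $u\ge0$ and $J\in L^2(\omega;\mathbb R^2)$ satisfy $\omega((u-1)f)=\omega(J\cdot\nabla f)$ for all smooth $f$ on $\mathbb C$. Then
\[
W_2^2(u\omega,\omega)\le\int|J|^2\Big(1+3\ep+\frac3\ep\one\{u<1-\ep\}\Big)\,d\omega.
\]
\end{lemma}

\noindent{\it Proof.} Put $g(t)=(1-t)^{1+\ep}$ for $0\le t\le1$. The measures $(g+(1-g)u)\omega$ solve the continuity equation with momentum $-g'J\omega$. The Benamou--Brenier inequality \cite[Theorem 8.3.1]{AGS} bounds the squared distance between the endpoints of such a curve by its kinetic energy:
\[
W_2^2(u\omega,\omega)\le\int|J|^2\int_0^1\frac{g'(t)^2\,dt}{g(t)+(1-g(t))u}\,d\omega.
\]
The inner integral is always at most $(1+\ep)^2/\ep\le3/\ep$. If $u\ge1-\ep$, it is at most $(1+\ep)^2/((1+2\ep)(1-\ep))\le1+3\ep$. \done

\begin{lemma}\label{upper}
We have $\E W_2^2(\xi,\omega)\le C\ln(1+\Lambda)$ and $\E W_2^2(\xi,\omega)\le\cA+o(\ln\Lambda)$.
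\end{lemma}

\noindent{\it Proof.} Take $M=K$ for the first assertion and $M=(\ln\Lambda)^{1/4}$ for the second, so that we may assume $M\ge K$. If $M\sqrt{\rho(n)}>n/2$, then $W_2^2(\xi,\omega)\le4n\le CM^2$, which suffices. Assume the contrary.

\vspace{4pt}
\noindent{\it Step 1. Smoothing.} Starting with $a=n$, remove the interval $(a-M\sqrt{\rho(a)},a]$ and repeat from its left endpoint, as long as $M\sqrt{\rho(a)}\le a/2$. Call these intervals regular. They have length at least $1$ by \eqref{basic}, so the procedure stops and leaves a last interval $(0,a_*]$. Every interval $I$ of this partition, with right endpoint $a=a_I$, satisfies
\[
M\sqrt{\rho(a)}\le|I|\le2M\sqrt{\rho(a)},\qquad a\ge M^2/K\ge1.
\]
Write $I(x)$ for the interval containing $x$. Spread each point $(\theta,x)$ of $\xi$ uniformly over $I=I(x)$ in the second coordinate, and by a wrapped normal law of variance $1/\rho(a_I)$ in the first. This law has Fourier coefficients $\kappa_{I,\ell}=\exp(-\ell^2/(2\rho(a_I)))$. Call the resulting measure $u\omega$. At a point with $x\in I$ we have, by \eqref{var},
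\begin{equation}\label{u}
\E u=1,\qquad\operatorname{Var}u\le|I|^{-1}\sum_\ell\kappa_{I,\ell}^2\le C/M.
\end{equation}
By \eqref{ratio}, $R(a)-R(x)\le R(a)\rho(a)^{-1}a\ln(a/x)$ for $x\le a$. The average of $(a\ln(a/x))^2$ over $I$ is at most $4|I|^2$. Thus the expected cost of spreading the points in $I$ is at most $CM^2|I|A(a_I)$. Using \eqref{area} and $a_*A(a_*)\le K$, we obtain
\begin{equation}\label{smooth}
\E W_2^2(\xi,u\omega)\le CM^2.
\end{equation}

\noindent{\it Step 2. Angular frequencies.} Expand a smooth function as $f=\sum_\ell f_\ell(x)e^{i\ell\theta}$. In the variable $s=S(x)$,
\[
\omega(|\nabla f|^2)=\sum_\ell\mathcal E_\ell(f_\ell),\qquad
\mathcal E_\ell(g)=\int_{-\infty}^0\big(|\partial_sg|^2+\ell^2|g|^2\big)\frac{ds}A.
\]
Let $\|\cdot\|_\ell$ be the norm dual to $\mathcal E_\ell^{1/2}$, tested on bounded functions of finite energy. For $\ell\ne0$ it is a Hilbert norm. Define the functionals $e_x(g)=g(x)$ and $e_I(g)=|I|^{-1}\int_Ig\,dx$. For $\ell\ne0$ and $x\le y$,
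\begin{equation}\label{dual}
\|e_x\|_\ell^2\le\frac{CA(x)}{|\ell|},\qquad
\|e_x-e_y\|_\ell^2\le\int_x^y\frac{A(t)}{\rho(t)}\,dt,\qquad
\|e_I\|_\ell^2\le\frac1{\ell^2|I|}.
\end{equation}
The last two bounds follow from the Cauchy--Schwarz inequality and $ds/A=dx/R^2$. For the first, choose an $s$-interval of length $h=1/(2K|\ell|)$ containing $S(x)$. Take $[S(x),S(x)+h]$ if $x\le n/2$, and a subinterval of $[S(n/2),0]$ otherwise. This is possible by \eqref{basic}. On this interval $A\le CA(x)$, and $|g(x)|^2\le2h^{-1}\int|g|^2ds+2h\int|\partial_sg|^2ds$. This proves \eqref{dual}.

By the construction of $u$,
\begin{equation}\label{modes}
\omega((u-1)f)=\sum_I\sum_\ell\kappa_{I,\ell}\,\bar\xi(e^{i\ell\theta}\one_I)\,e_I(f_\ell).
\end{equation}
For the first assertion put $\cM_I=\emptyset$ for all $I$. For the second put
\[
\cM_I=\{\ell:\ M/\vartheta(a_I)<|\ell|\le\sqrt{\rho(a_I)}\}
\]
if $I$ is regular and $a_I\le(1-M^{-1/2})n$, and $\cM_I=\emptyset$ otherwise. The terms of \eqref{modes} with $\ell\notin\cM_I$ define a real functional $\cR(f)=\sum_\ell\cR_\ell(f_\ell)$. By the Riesz theorem, $\cR(f)=\omega(J_2\cdot\nabla f)$ for a field with $\omega(|J_2|^2)\le\sum_\ell\|\cR_\ell\|_\ell^2$, provided this sum is finite.

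\vspace{4pt}
\noindent{\it Step 3. The remainder.} For $x$ in a regular interval $I$, let $B(x)$ be the sum of $1/\ell$ over the integers $\ell\notin\cM_I$ with $v(x)^{-1/2}<\ell\le\sqrt{\rho(a_I)}$. We claim that
\begin{equation}\label{rem}
\E\sum_\ell\|\cR_\ell\|_\ell^2\le CM+C\int_{a_*}^nA(x)B(x)\,dx.
\end{equation}

For $\ell=0$, let $Z(x)$ interpolate linearly the values of $\bar\xi(\one_{(0,x]})$ at the endpoints of the partition. Then $Z(0)=Z(n)=0$ and $\cR_0(g)=-\int Z\,\partial_sg\,ds$. By \eqref{var} and convexity, $\E Z(x)^2\le x\le K\rho(x)$. Hence $\E\|\cR_0\|_0^2\le\int\E Z^2\,A\rho^{-1}dx\le C$.

For $\ell\ne0$ write $\cR_\ell=\bar\xi(e^{i\ell\theta}g_\ell)+\bar\xi(e^{i\ell\theta}\tilde g_\ell)$, where, with $I=I(x)$,
\[
g_\ell(x)=\one\{\ell^2v(x)\le1\}\,e_x,\qquad
\tilde g_\ell(x)=\one\{\ell\notin\cM_I\}\,\kappa_{I,\ell}\,e_I-g_\ell(x).
\]
In the rest of this step, sums are over $\ell\ne0$. Since $v^{-1/2}\le\sqrt{K\rho}$ and $v(x)>1$ for $x<1$, \eqref{dual} gives
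\begin{equation}\label{crude}
\sum_\ell\|g_\ell(x)\|_\ell^2\le C\rho(x)^{-1/2}\one\{x\ge1\}\le C,\qquad
\sum_\ell\ell^2v(j)\|g_\ell(j)\|_\ell^2\le CA(j).
\end{equation}
For $y\in[j/2,2j]\cap(0,n]$ it also gives
\[
\sum_\ell\|g_\ell(y)-g_\ell(j)\|_\ell^2\le CA(j)\Big(\frac{|y-j|}{\rho(j)\sqrt{v(j)}}+1\Big).
\]
Indeed, at most $2v(j)^{-1/2}$ frequencies are present at both points, and the sum of $1/|\ell|$ over those present at exactly one is bounded. By Lemma~\ref{radial}(b),
\[
\frac{\E|Y_j-j|}{\rho(j)\sqrt{v(j)}}\le C\Big(\frac1{\sqrt{\gamma\rho(j)}}+\frac1\gamma\Big)\le C.
\]
We use \eqref{crude} on the event $Y_j\notin[j/2,2j]$, and conclude from Lemma~\ref{fluct}(a) that
\[
\sum_\ell\E\|\bar\xi(e^{i\ell\theta}g_\ell)\|_\ell^2\le C\sum_j(A(j)+j^{-2})\le C.
\]

By \eqref{var}, the terms with $\tilde g_\ell$ contribute at most $\int\sum_\ell\|\tilde g_\ell(x)\|_\ell^2\,dx$. By \eqref{dual}, \eqref{crude} and \eqref{ratio}, the integral over $(0,a_*]$ is at most $C+Ca_*/\sqrt{\rho(a_*)}\le CM$. Now let $x$ lie in a regular interval $I$. If $\ell^2v(x)\le1$, then $\ell\notin\cM_I$ and
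\[
\|\tilde g_\ell(x)\|_\ell^2\le2\|e_I-e_x\|_\ell^2+2(1-\kappa_{I,\ell})^2\|e_x\|_\ell^2
\le CA(x)\Big(\frac M{\sqrt{\rho(x)}}+\frac{|\ell|}{\rho(x)}\Big).
\]
These frequencies satisfy $|\ell|\le\sqrt{K\rho(x)}$, so together they contribute at most $CMA(x)$. Each other frequency outside $\cM_I$ contributes at most $CA(x)\kappa_{I,\ell}^2/|\ell|$, for a total of at most $CA(x)(B(x)+1)$. This proves \eqref{rem}.

Since $\rho(a_I)\le Kn$ and $\rho(a_I)v(x)\le2\gamma$, we always have $B(x)\le C\ln(1+\Lambda)$. The first assertion of the lemma now follows from \eqref{smooth}, \eqref{rem} and Lemma~\ref{BB} with $J=J_2$ and $\ep=1/2$.

For the second assertion, the regular intervals with $a_I>(1-M^{-1/2})n$ lie in $[(1-o(1))n,n]$, where $A$ has integral $o(1)$. On the other regular intervals,
\[
B(x)\le1+\ln^+\frac{M/\vartheta(a_I)}{\max(1,v(x)^{-1/2})}\le C+\ln M+E(x),
\]
because $\vartheta(a_I)\asymp\vartheta(x)$, and $\vartheta(x)=\sqrt{v(x)}$ for $x>\gamma^2$. By Lemma~\ref{det},
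\begin{equation}\label{J2}
\E\,\omega(|J_2|^2)=o(\ln\Lambda).
\end{equation}

\noindent{\it Step 4. The main term.} By cutting off $\frac12\operatorname{sgn}(t)e^{-|t|}$ smoothly, choose an odd function $\eta$ of bounded support, smooth away from $0$, with $\eta(0+)=1/2$ and $\int_{t\ne0}(\eta^2+\eta'^2)\,dt\le(1+\ep)/2$. For $y\in I$ and $\ell\in\cM_I$ define a complex vector field, in the radial and angular unit directions, by
\[
V_{\ell,y}(\theta,x)=-\frac{R(x)}{\rho(x)}e^{-i\ell\theta}\big(\eta(t),\,-i\operatorname{sgn}(\ell)\eta'(t)\big),\qquad t=|\ell|(S(x)-S(y)).
\]
The function $s\mapsto\eta(|\ell|(s-S(y)))$ is supported where $|s-S(y)|\le C_\ep\vartheta(y)/M$. For large $\Lambda$ this set lies in $(-\infty,0)$, since $S(y)\le-M^{-1/2}/K$. On it, $A=(1+o(1))A(y)$ and $\rho\asymp\rho(a_I)$, by \eqref{slow} and \eqref{ratio}. Integrating $\partial_s(f_\ell\,\eta)$ on each side of $S(y)$, we find
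\begin{equation}\label{V}
f_\ell(y)=\omega(V_{\ell,y}\cdot\nabla f),\qquad
\omega(|V_{\ell,y}|^2)\le(1+\ep+o(1))\frac{A(y)}{2|\ell|}.
\end{equation}
For a point $z$ of the disk put
\[
\mathcal J_z(\theta',x')=\sum_{\ell\in\cM_I}\kappa_{I,\ell}\,e^{i\ell\theta'}\frac1{|I|}\int_IV_{\ell,y}(z)\,dy\quad(x'\in I),\qquad J_1(z)=\bar\xi(\mathcal J_z).
\]
The field $J_1$ is real. By \eqref{modes} and \eqref{V}, $J=J_1+J_2$ satisfies the hypothesis of Lemma~\ref{BB}. For $y\in I$ we have $\sum_{\ell\in\cM_I}1/(2|\ell|)\le C+\frac12\ln^+N(y)$. Hence Parseval's identity in $\theta'$, Jensen's inequality and \eqref{V} give
\[
\int\|\mathcal J_z\|_2^2\,d\omega(z)\le\sum_I\sum_{\ell\in\cM_I}\int_I\omega(|V_{\ell,y}|^2)\,dy\le(1+\ep)\cA+o(\ln\Lambda).
\]
By \eqref{var}, this bounds $\E\,\omega(|J_1|^2)$. Since $\cM_I$ has at most $2\sqrt{\rho(a_I)}$ elements, $\|\mathcal J_z\|_\infty^2\le C_\ep A(x)$ for $z=(\theta,x)$. Thus \eqref{bern}, \eqref{u} and the Cauchy--Schwarz inequality yield
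\[
\E\big[|J_1(z)|^2\one\{u(z)<1-\ep\}\big]\le C_\ep M^{-1/2}\big(\|\mathcal J_z\|_2^2+A(x)\big).
\]
The integral of the right side is $o(\ln\Lambda)$. Apply Lemma~\ref{BB}, using $|J|^2\le(1+\ep)|J_1|^2+C_\ep|J_2|^2$ and \eqref{J2}, to get
\[
\E W_2^2(u\omega,\omega)\le(1+\ep)^2(1+3\ep)\cA+o(\ln\Lambda).
\]
Since $M^2=o(\ln\Lambda)$ and $\ep$ is arbitrary, \eqref{smooth} completes the proof. \done

\begin{lemma}\label{lower}
Uniformly over nonrandom measures $\tau$ of mass $n$, we have $\E W_2^2(\xi,\tau)\ge\cA-o(\ln\Lambda)$. For large $\Lambda$ we also have $\E W_1(\xi,\tau)\ge cn\Delta$.
\end{lemma}

\noindent{\it Proof.} Put $M=(\ln\Lambda)^{1/4}$ and $Q=(\ln\Lambda)^2$.

\vspace{4pt}
\noindent{\it Step 1. Squares.} Start with $a=n$. As long as $N(a)\ge2\pi M^2Q$, put $\delta=\vartheta(a)/M$, remove the band $S(a)-\delta<s\le S(a)$, and repeat from its inner edge. The procedure stops, because $N(a)\le Ka$ and $\vartheta$ is continuous and positive on $(0,n]$. In each band place $\lfloor2\pi/\delta\rfloor$ disjoint squares of side $\delta$ in the coordinates $(s,\theta)$. For such a square $P$ put
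\[
N_P=\frac{\rho(a)\delta^2}{2\pi}=\frac{N(a)}{2\pi M^2}\in[Q,C\Lambda],\qquad\alpha_P=R(a)^2\delta^2,
\]
and rescale $(s,\theta)$ on $P$ to a coordinate $y\in[0,1]^2$. By \eqref{slow}, $x=(1+o(1))a$ in the band. So $\omega$ has density $(1+o(1))N_P$ with respect to $dy$, and the chart $y\mapsto z$ is conformal with scale factor $(1+o(1))\sqrt{\alpha_P}$.

With sums over $k\in\mathbb Z^2$ such that $0<|k|^2\le N_P/Q$, let
\[
G(y)=\sum_k\frac{e^{2\pi ik\cdot y}}{4\pi^2|k|^2},\qquad
\Sigma_P=\sum_k\frac1{4\pi^2|k|^2}=\frac1{4\pi}\ln\frac{N_P}Q+O(1).
\]
The sum of $\alpha_P$ over a band is $(2\pi+o(1))\int A\,dx$, the integral being over that band. In the band, $\Sigma_P=\frac1{4\pi}\ln N(x)+O(\ln\ln\Lambda)$. Below the last band, $\ln^+N=O(\ln\ln\Lambda)$. Therefore
\begin{equation}\label{sum}
\sum_P\alpha_P\le C,\qquad\sum_P\alpha_P\Sigma_P=\cA+o(\ln\Lambda).
\end{equation}

\noindent{\it Step 2. Test functions.} Fix a smooth $\chi$ with compact support in $(0,1)^2$, such that $0\le\chi\le1$ and $\int\chi^2dy\ge1-\ep$. On $P$ define
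\[
Z(y)=\bar\xi\big(\chi(\cdot)\,G(y-\cdot)\big),\qquad\phi_P=\frac{\alpha_P}{N_P}\chi Z,
\]
and extend $\phi_P$ by zero to $\mathbb C$. Then
\[
\bar\xi(\phi_P)=\frac{\alpha_P}{N_P}\sum_k\frac{|\bar\xi(\chi e^{2\pi ik\cdot y})|^2}{4\pi^2|k|^2}.
\]
The band has length $(2\pi+o(1))N_P/\delta\ge1$ in the variable $x$, and $\delta(1+v(a)^{-1/2})\le C/M$. Lemma~\ref{fluct}(b) thus gives $\E|\bar\xi(\chi e^{2\pi ik\cdot y})|^2\ge(1-\ep-o(1))N_P$. Together with \eqref{bern}, this shows that
\begin{equation}\label{gain}
\E\bar\xi(\phi_P)\ge(1-\ep-o(1))\alpha_P\Sigma_P,\qquad
\big(\E|\bar\xi(\phi_P)|^2\big)^{1/2}\le C\alpha_P\Sigma_P.
\end{equation}
We have $\int G^2dy\le C$, $\int|\nabla_yG|^2dy=\Sigma_P$ and $|G|+|\nabla_yG|\le C\sqrt{N_P}$. By \eqref{var} and \eqref{bern}, at every point of $P$,
\begin{equation}\label{grad}
\E|\nabla\phi_P|^2\le(1+o(1))\frac{\alpha_P}{N_P}\big(\sqrt{\Sigma_P}+C_\ep\big)^2,\qquad
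\E|\nabla\phi_P|^4\le C_\ep\Big(\frac{\alpha_P}{N_P}\ln\Lambda\Big)^2.
\end{equation}

Let $\Omega_P$ be the event that the Hessian of $\phi_P$ has operator norm at most $\ep$ everywhere. We claim that $\PP(\Omega_P^c)=o(1)$. The first and second derivatives of $z\mapsto y$ are bounded by $C\alpha_P^{-1/2}$ and $C\alpha_P^{-1}$. Hence
\[
\|\nabla^2\phi_P\|_\infty\le C_\ep N_P^{-1}\max_{|\nu|\le2}\|\partial_y^\nu Z\|_\infty.
\]
For $|\nu|\le2$, both $\sup|\partial^\nu G|$ and $\int|\partial^\nu G|^2dy$ are at most $CN_P/Q$. By \eqref{bern}, for fixed $y$ and $0<t\le1$,
\[
\PP(|\partial^\nu Z(y)|>tN_P)\le2e^{-ct^2Q}.
\]
Now $\partial^\nu Z$ is a trigonometric polynomial of degree at most $\sqrt{N_P}$. By Bernstein's inequality for derivatives, its supremum norm is at most twice its largest absolute value on a fixed grid of $CN_P$ points. Thus $\PP(\Omega_P^c)\le C\Lambda e^{-c_\ep Q}=o(1)$.

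\vspace{4pt}
\noindent{\it Step 3. The quadratic cost.} Let $\phi_0=\sum_P\one_{\Omega_P}\phi_P$ and $\phi=\phi_0-\E\phi_0$. The squares are disjoint, so $\|\nabla^2\phi\|_\infty\le2\ep$. Centering does not change $\E\bar\xi(\phi_0)$ and does not increase $\E|\nabla\phi_0|^2$. By \eqref{sum}--\eqref{grad}, with the Cauchy--Schwarz inequality on $\Omega_P^c$,
\begin{equation}\label{phi}
\E\bar\xi(\phi)\ge(1-\ep)\cA-o(\ln\Lambda),\qquad\E\,\omega(|\nabla\phi|^2)\le\cA+o(\ln\Lambda).
\end{equation}
We may assume $\E W_2^2(\xi,\tau)\le\cA$. Then $W_2^2(\omega,\tau)\le C\ln\Lambda$ by Lemma~\ref{upper} and the triangle inequality. Since $\nabla\phi$ is $2\ep$-Lipschitz,
\[
\tau(|\nabla\phi|^2)^{1/2}\le\omega(|\nabla\phi|^2)^{1/2}+2\ep W_2(\omega,\tau).
\]
Hence $\E\,\tau(|\nabla\phi|^2)\le\cA+C\ep\ln\Lambda+o(\ln\Lambda)$. Taylor's formula gives
\[
2(\phi(z)-\phi(z'))\le|\nabla\phi(z')|^2+(1+2\ep)|z-z'|^2.
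\]
Integrate this against an optimal coupling of $\xi$ and $\tau$. Since $\E\,\tau(\phi)=\E\,\omega(\phi)=0$, we obtain from \eqref{phi}
\[
(1+2\ep)\E W_2^2(\xi,\tau)\ge2\E\bar\xi(\phi)-\E\,\tau(|\nabla\phi|^2)\ge\cA-C\ep\ln\Lambda-o(\ln\Lambda).
\]
As $\ep$ is arbitrary, the first assertion follows.

\vspace{4pt}
\noindent{\it Step 4. The linear cost.} We use a Lipschitz truncation, as in \cite{AST}. Take $\ep=1/2$, and now let $\phi$ be the sum of the $\phi_P$ over the bands with $a\ge n/2$. On $[n/2,n]$ we have $N\ge c\Lambda$, so for large $\Lambda$ these bands cover $[n/2,n]$. They satisfy $\sum\alpha_P\ge c$, $\Sigma_P\ge c\ln\Lambda$ and $\alpha_P/N_P=2\pi A(a)\le C/n$. By \eqref{gain} and \eqref{grad},
\[
\E\bar\xi(\phi)\ge cn\Delta^2,\qquad\E\int_{\mathbb C}|\nabla\phi|^4\,dz\le C\Delta^4,
\]
where $dz$ is Lebesgue measure. The support of $\phi$ lies in $\{x\ge n/4\}\subset\{4^{-K}\le|z|\le1\}$.

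Put $\phi^*(z')=\sup_{z\ne z'}|\phi(z)-\phi(z')|/|z-z'|$. By Morrey's inequality, $(\phi^*)^3$ is bounded by a constant times the Hardy--Littlewood maximal function of $|\nabla\phi|^3$. Hence $\int(\phi^*)^4dz\le C\int|\nabla\phi|^4dz$. On $\{|z|\ge4^{-K}/2\}$ the Lebesgue density $\rho/(2\pi R^2)$ of $\omega$ is at most $Cn$. On the remaining disk, $\phi^*\le C\|\phi\|_\infty\le C(\int|\nabla\phi|^4dz)^{1/4}$. Therefore $\E\,\omega((\phi^*)^4)\le Cn\Delta^4$.

For $t>0$ let $\tilde\phi(z)=\sup_{z'}\{\phi(z')-t\Delta|z-z'|\}$. This function is $t\Delta$-Lipschitz. The difference $g=\tilde\phi-\phi$ is nonnegative and vanishes where $\phi^*\le t\Delta$. Considering separately $\phi^*(z')\le t\Delta$ and $\phi^*(z')>t\Delta$, we see that
\[
g(z)-g(z')\ge-\frac{2\phi^*(z')^2}{t\Delta}|z-z'|.
\]
Integrate against a $W_2$-optimal coupling of $\xi$ and $\omega$. By the Cauchy--Schwarz inequality and Lemma~\ref{upper}, $\E\bar\xi(g)\ge-Cn\Delta^2/t$. Thus
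\[
t\Delta\,\E W_1(\xi,\omega)\ge\E\bar\xi(\tilde\phi)\ge(c-C/t)n\Delta^2.
\]
A large constant $t$ gives $\E W_1(\xi,\omega)\ge cn\Delta$. Finally, $W_1(\omega,\tau)\le\E W_1(\xi,\tau)$ by convexity, so $\E W_1(\xi,\omega)\le2\E W_1(\xi,\tau)$. \done

\noindent{\it Proof of Theorem~\ref{order}.} Multiplying both measures by $n$ multiplies $W_p^p$ by $n$. The upper bound follows from Lemmas~\ref{radial}(a) and \ref{upper}. Lemmas~\ref{radial}(a) and \ref{lower} give $\E W_1(\hat\mu_n,\tau)\ge c\Delta-Cn^{-1/2}\ge c\Delta/2$ for all $\tau$, once $\Lambda\ge\Lambda_0$.

For $\Lambda<\Lambda_0$, note that half of the mass of $\sigma_n$ lies in $\{x\ge n/2\}$, where its density is at most $C$. If $c$ is small, mass at least $1/4$ lies outside any $n$ disks of radius $cn^{-1/2}$. So every probability measure with at most $n$ atoms and no other mass is at $W_1$-distance at least $cn^{-1/2}/4$ from $\sigma_n$. This proves the lower bound in the remaining case. \done

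\noindent{\it Proof of Theorem~\ref{sharp}.} It suffices to consider $\tau$ with a finite second moment. By Lemma~\ref{radial}(a) and Minkowski's inequality, $(n\E W_2^2(\hat\mu_n,\tau))^{1/2}$ and $(\E W_2^2(\xi,n\tau))^{1/2}$ differ by at most $C$. Lemmas~\ref{upper} and \ref{lower} then show that the first two quantities in \eqref{Dn} both equal $\cA+o(\ln\Lambda)$. By Lemma~\ref{det}, this is $(1+o(1))D_n$. \done

\noindent{\it Proof of Theorem~\ref{limit}.} Here constants may also depend on $\mu$. Coupling $\sigma_n$ and $\mu$ through the same pair $(U,\Theta)$ gives $W_p(\sigma_n,\mu)\le\|F_n-F\|_{L^p}$, and passing to the moduli gives the reverse inequality. By Theorem~\ref{order},
\[
\big|\E W_p(\hat\mu_n,\mu)-\|F_n-F\|_{L^p}\big|\le C\Delta.
\]
It therefore suffices to show that $\E W_1(\hat\mu_n,\mu)\ge c\Delta$. For $\Lambda\ge\Lambda_0$ this is part of Theorem~\ref{order}. Since $\mu$ has a density, at least half of its mass lies in a set where that density is bounded. The argument with $n$ disks therefore applies to $\mu$ and covers $\Lambda<\Lambda_0$. \done

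\begin{thebibliography}{99}\small

\bibitem{ARRS} Adhikari, K., Reddy, N. K., Reddy, T. R. and Saha, K. (2016). Determinantal point processes in the plane from products of random matrices. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 52}.

\bibitem{AKT} Ajtai, M., Koml\'os, J. and Tusn\'ady, G. (1984). On optimal matchings. {\it Combinatorica} {\bf 4}.

\bibitem{AGS} Ambrosio, L., Gigli, N. and Savar\'e, G. (2008). {\it Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser.

\bibitem{AGT} Ambrosio, L., Goldman, M. and Trevisan, D. (2022). On the quadratic random matching problem in two-dimensional domains. {\it Electron. J. Probab.} {\bf 27}.

\bibitem{AST} Ambrosio, L., Stra, F. and Trevisan, D. (2019). A PDE approach to a 2-dimensional matching problem. {\it Probab. Theory Related Fields} {\bf 173}.

\bibitem{BDG} Butez, R., Dallaporta, S. and Garc\'ia-Zelada, D. (2024). On the Wasserstein distance between a hyperuniform point process and its mean. Preprint.

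\bibitem{CGPT} Caglioti, E., Goldman, M., Pieroni, F. and Trevisan, D. (2024). Subadditivity and optimal matching of unbounded samples. Preprint.

\bibitem{CLPS} Caracciolo, S., Lucibello, C., Parisi, G. and Sicuro, G. (2014). Scaling hypothesis for the Euclidean bipartite matching problem. {\it Phys. Rev. E} {\bf 90}. (The prediction mentioned in Section~\ref{intro} is due to these authors; the name given there for this reference should read Caracciolo.)

\bibitem{CHM} Chafa\"i, D., Hardy, A. and Ma\"ida, M. (2018). Concentration for Coulomb gases and Coulomb transport inequalities. {\it J. Funct. Anal.} {\bf 275}.

\bibitem{JalP} Jalowy, J. (2021). Rate of convergence for products of independent non-Hermitian random matrices. {\it Electron. J. Probab.} {\bf 26}. arXiv:1912.09300.

\bibitem{JalW} Jalowy, J. (2023). The Wasserstein distance to the circular law. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 59}. arXiv:2111.03595.

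\bibitem{JQ} Jiang, T. and Qi, Y. (2019). Empirical distributions of eigenvalues of product ensembles. {\it J. Theoret. Probab.} {\bf 32}.

\bibitem{LY} Lachi\`eze-Rey, R. and Yogeshwaran, D. (2024). Hyperuniformity and optimal transport of point processes. Preprint.

\bibitem{Led} Ledoux, M. (2017). On optimal matching of Gaussian samples. {\it Zap. Nauchn. Sem. POMI} {\bf 457}.

\bibitem{LW} Liu, D.-Z. and Wang, Y. (2019). Phase transitions for infinite products of large non-Hermitian random matrices. arXiv:1912.11910.

\bibitem{MaM} Ma, Y. and Meng, X. (2025). Precise convergence rate of spectral radius of product of complex Ginibre. arXiv:2510.07942.

\bibitem{MM} Meckes, E. S. and Meckes, M. W. (2015). A rate of convergence for the circular law for the complex Ginibre ensemble. {\it Ann. Fac. Sci. Toulouse Math.} {\bf 24}. arXiv:1406.1396.

\bibitem{Pey} Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. {\it ESAIM Control Optim. Calc. Var.} {\bf 24}.

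\bibitem{Prod} Prod'homme, M. (2021). {\it Contributions to the Optimal Transport Problem and Its Regularity}. Ph.D. thesis, Universit\'e Toulouse III.

\bibitem{QZ} Qi, Y. and Zhao, H. (2021). Limiting empirical spectral distribution for products of rectangular matrices. arXiv:2104.03244.

\bibitem{Zeng} Zeng, X. (2017). Limiting empirical distribution for eigenvalues of products of random rectangular matrices. {\it Statist. Probab. Lett.} {\bf 126}.

\end{thebibliography}

\end{document}
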